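# WHEN LOAD COUPLING IS THE SHANNON LIMIT: PEAK LOAD IN ASYNCHRONOUS FAST FADING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The load coupled model replaces intercell interference by Gaussian noise of the same average power. We study when the minimum peak load of this model is also the minimum over all codes and decoders. We consider $M$ single-antenna cells with orthogonal access and per-user powers inside each cell, independent random cyclic frame offsets, and fast Rayleigh fading on the interfering links, known only to the receivers. Let $L=\ln(e+\mathrm{INR})$, where INR is the largest total interference-to-noise ratio. We first prove that, for arbitrary gains and $\epsilon\le1/100$, no code gains more than $9\epsilon$ nats per user over a load coupled model that deletes the $O(\epsilon^{-5}L\ln M)$ strongest interferers of each user. Next, let $\delta$ be the largest share of one interferer at the optimum of the model. If the model is feasible, the demands are bounded away from zero, and $\delta L\ln M\to0$, then the ratio of the two minimum peak loads tends to one, even if every interferer is far above the noise floor. This condition has the right order: the ratio can diverge while $\delta L\ln M$ stays bounded.

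***Index Terms*—** Load coupling, power control, interference channels, converse bounds

## 1. INTRODUCTION

Cellular networks with orthogonal multiple access are often planned with the load coupled model [2–4]. The load of a base station is the fraction of the time-frequency grid that it occupies. The model computes every rate as though the other base stations emitted white Gaussian noise in proportion to their loads, and this simplification turns hard allocation tasks into fixed point problems.

Within this model, Cavalcante and Stańczak [1] found the power allocation with the smallest peak load. At their optimum all loads are equal and some base station uses its full power. An operator, however, wants to know the smallest peak load that the *network* permits. In a dense network, one might expect the central limit theorem to settle the matter. It does not, because interference consists of codewords, which designers can shape and receivers can partly decode. Lattice codes can make many interferers look like one [6]. With channel knowledge at the transmitters, each user can keep about half of its interference-free rate, whatever the number of interferers [7]. Discrete inputs help even without synchronization [8].

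In this study we bound what any such technique can gain. We assume that the base stations have no common frame reference, that the interfering links have fast Rayleigh fading unknown to the transmitters, and that users of one cell occupy disjoint resources, possibly with different powers. All codebooks may be designed jointly, and each receiver knows every codebook and all of its channels. With $L$ and $\delta$ as in the abstract, we obtain three results.

- For all gains, every achievable rate vector is close to one permitted by the load coupled model after deleting a number of order $L\ln M$ of interferers per user (Theorem 1).
- For demands that are feasible in the model and bounded away from zero, the equal-load solution is asymptotically optimal among all codes if $\delta L\ln M\to0$ (Theorem 2). If $\delta=O(1/M)$, this covers interference-to-noise ratios up to $\exp(o(M/\ln M))$.
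- There are networks with $\delta L\ln M\to4$ in which the model requires load one, while a vanishing load suffices (Proposition 3).

The closest earlier converse is that of Baccelli, El Gamal, and Tse [9]. It shows that undecodable interference is effectively Gaussian, but only for Gaussian random codes or codes that achieve multiple access capacity. Converses for arbitrary codes in [10–12] need special conditions on the channels, and the gap in [11] grows with the number of users. The fast fading results in [13] concern two users. Theorem 1 restricts neither the codebooks nor the link strengths.

The proof borrows several ideas. The two-copy computation in Lemma 2 is used by Reeves [14], whose entropy bounds deteriorate polynomially with the signal-to-noise ratio. We remove this dependence by first decomposing the input with the optimality condition for mixture likelihoods [15], in the spirit of the low-entropy decompositions in [16]. Lemma 3 adapts mismatched estimation [18], and the function minimized in Proposition 2 is modeled on the potential in [19].

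## 2. SYSTEM MODEL

Logarithms are natural, and inequalities between vectors hold in each coordinate. We write $H$, $h$, and $I$ for entropy, differential entropy, and mutual information.

There are $M\ge2$ base stations, and station $i$ serves a finite nonempty set $\mathcal N_i$ of users. The noise power and the maximum transmit power are normalized to one. The long-term gain from station $k$ to user $j$ is $g_{k,j}\ge0$, and it is positive for the serving station. We set
$$L:=\ln\Big(e+\max_i\max_{j\in\mathcal N_i}\sum_{k\ne i}g_{k,j}\Big).$$

A frame has $n$ resource elements indexed by $m\in\mathbb Z_n$, and station $k$ sends $X_k\in\mathbb C^n$. In the spirit of [20], the stations have independent offsets $\theta_k$, uniform on $\mathbb Z_n$. User $j\in\mathcal N_i$ receives
$$Y_m=\sqrt{g_{i,j}}\,F_mX_{i,m}+N_m,\qquad N_m=\sum_{k\ne i}\sqrt{g_{k,j}}\,G_{k,m}X_{k,m+\theta_k-\theta_i}+Z_m, \tag{1}$$
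where we omit the index $j$ from random variables. The $G_{k,m}$ and $Z_m$ are $\mathcal{CN}(0,1)$. The $F_m$ have a common law with $\mathbb E|F_m|^2=1$; for example, they may be constant or Rayleigh. All these variables and the offsets are independent. The user knows $(F,G,\theta)$, and the stations do not. We define $C(z):=\mathbb E\ln(1+|F_m|^2z)$.

A *code with peak load* $c\in(0,1]$ assigns disjoint sets $A_j\subset\mathbb Z_n$ to the users of each cell $i$, with $\sum_{j\in\mathcal N_i}|A_j|\le cn$. The messages $W_j$ are independent and uniform. On $A_j$, the vector $X_i$ is an arbitrary function of $W_j$. It vanishes outside these sets and satisfies $\|X_i\|^2\le cn$. Decoders may use all $n$ outputs. Demands $d_j>0$ are *achievable* at peak load $c$ if some sequence of codes has vanishing average error probability and $\liminf_n H(W_j)/n\ge d_j$ for all $j$.

**Problem 1.** Find the infimum $c_{\rm S}$ of the peak loads at which the demands are achievable.

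In the load coupled model, user $j$ receives a fraction $x_j$ of the grid and power $y_j/x_j$ per occupied element. The average power of station $i$ is $q_i:=\sum_{j\in\mathcal N_i}y_j$, and user $j\in\mathcal N_i$ sees the interference plus noise
$$\Gamma_j(\boldsymbol q):=1+\sum_{k\ne i}g_{k,j}q_k .$$

**Problem 2.** Find the least $c=:c^\star$ for which there are $x_j,y_j\ge0$ such that, for all $i$ and all $j\in\mathcal N_i$,
$$\sum_{j'\in\mathcal N_i}x_{j'}\le c,\qquad q_i\le c,\qquad d_j\le x_j\,C\Big(\frac{g_{i,j}y_j}{x_j\Gamma_j(\boldsymbol q)}\Big). \tag{2}$$

The last expression is read as zero if $x_j=0$. With one user per cell and $F_m=1$, Proposition 1 below shows that $c^\star$ is the optimum computed in [1]. With several users per cell we allow different powers for different users, because codes can use them too. We denote by $\Gamma_j^D(\boldsymbol q)$ the value of $\Gamma_j(\boldsymbol q)$ after the $D$ largest terms $g_{k,j}q_k$ are deleted (all of them if $M-1\le D$).

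The proofs rely on three standard results.

**Fact 1.** [17] Let $X$ be a finitely valued complex vector and $Z$ an independent standard complex Gaussian vector. The minimum mean square error $\mathrm{mmse}(t)$ of $X$ given $\sqrt tX+Z$ is continuous and nonincreasing. Moreover, $I(X;\sqrt tX+Z)=\int_0^t\mathrm{mmse}(s)\,ds$, which tends to $H(X)$ as $t\to\infty$.

**Fact 2.** (Chernoff bound) A sum of independent variables in $[0,A]$ whose mean is at least $\mu$ falls below $(1-\gamma)\mu$, $0<\gamma<1$, with probability at most $\exp(-\gamma^2\mu/(2A))$.

**Fact 3.** [21] Suppose that the fading $F_m$ is known to the receiver and that the additive noise is i.i.d., independent of the code and the fading, and of power at most $\Gamma$. Then Gaussian random codes with received power $p$ achieve every rate below $C(p/\Gamma)$.

## 3. THE PROPOSED CONVERSE

We begin with the easy direction. Let
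$$P_{c,i}(\boldsymbol q):=\min\Big\{\sum_{j\in\mathcal N_i}\frac{\Gamma_j(\boldsymbol q)}{g_{i,j}}\,x_jC^{-1}\Big(\frac{d_j}{x_j}\Big)\ :\ x_j>0,\ \sum_{j\in\mathcal N_i}x_j=c\Big\}.$$
Since $xC^{-1}(d/x)$ decreases in $x$, this is the least average power with which station $i$ meets its demands in the model at load at most $c$. Part (i) below adapts [1, Proposition 1].

**Proposition 1.** *Assume that (2) is feasible for some $c\le1$. Then:*

*(i) $P_{c^\star}$ has a unique fixed point $\boldsymbol q^\star$, and $\|\boldsymbol q^\star\|_\infty=c^\star$;*

*(ii) $c_{\rm S}\le c^\star$.*

*Proof.* (i) The mapping $P_c(\boldsymbol q)$ is jointly continuous, and it is positive, monotone, and concave in $\boldsymbol q$. The constraints (2) are feasible exactly when $P_c(\boldsymbol q)\le\boldsymbol q\le c\mathbf 1$ for some $\boldsymbol q$. By compactness, $c^\star>0$ is attained. The iterates of $P_{c^\star}$ from a feasible $\boldsymbol q$ decrease to a fixed point $\boldsymbol q^\star$, and positive concave mappings have at most one fixed point [5].

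If $\|\boldsymbol q^\star\|_\infty<c^\star$, then $P_{c^\star}(\alpha\boldsymbol q^\star)<\alpha\boldsymbol q^\star<c^\star\mathbf 1$ for $\alpha$ slightly above one. By continuity a smaller load would be feasible, which is a contradiction.

(ii) Take an optimal $(x_j,y_j)$ and a small $\gamma>0$. In each cell, assign every element independently to user $j$ with probability $(1-\gamma)x_j$. Draw Gaussian codebooks of variance $(1-\gamma)y_j/x_j$. In this ensemble, $N$ in (1) is i.i.d., independent of the serving cell, and of power at most $\Gamma_j(\boldsymbol q^\star)$, so Fact 3 applies. The load constraints hold with probability tending to one. Replacing codewords of energy above $ny_j$ by zero changes the transmitted signals with vanishing probability. Now let $\gamma\to0$. □

For the converse, fix $\epsilon\in(0,1/100]$ and set
$$\kappa:=100\,\epsilon^{-3},\qquad\Lambda:=4000\,\epsilon^{-4}\ln M,\qquad D:=\lceil10^4\epsilon^{-5}L\ln M\rceil. \tag{3}$$

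Let $X=(X_1,\dots,X_n)$ be a finitely valued array with $X_m\in\mathbb C^K$. For centers $b_m\in\mathbb C^K$ and levels $v_m>0$, define
$$f_{b,v}(X):=\exp\Big(-\kappa\sum_m\Big[\ln v_m+\frac{1+\|X_m-b_m\|^2}{v_m}\Big]\Big).$$
We call the law of $X$ *regular* with parameters $(b,v)$ if
$$\mathbb E\big[f_{b',v'}(X)/f_{b,v}(X)\big]\le1\quad\text{for all }(b',v').$$
Equality holds at $(b,v)$, so differentiation there gives
$$b_m=\mathbb EX_m,\qquad v_m=1+\mathbb E\|X_m-b_m\|^2. \tag{4}$$

**Lemma 1.** *For every finitely valued $X$, there is a finitely valued $V$ such that each conditional law of $X$ given $V$ is regular, with parameters $(b(V),v(V))$, and for every fixed $(b^0,v^0)$,*
$$I(X;V)\le\mathbb E\ln f_{b(V),v(V)}(X)-\mathbb E\ln f_{b^0,v^0}(X).$$

*Proof.* View each $f_{b,v}$ as a vector indexed by the support of $X$. It tends to zero as $(b,\ln v)$ leaves all compact sets, so these vectors together with zero form a compact set. Maximize $\mathbb E\ln\bar f(X)$ over its convex hull. A maximizer gives no weight to zero, so it is a finite mixture $\bar f=\sum_\alpha\pi_\alpha f_\alpha$ with $\pi_\alpha>0$.

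Differentiating toward any $f=f_{b',v'}$ gives $\mathbb E[f/\bar f]\le1$. Since $\sum_\alpha\pi_\alpha\mathbb E[f_\alpha/\bar f]=1$, equality holds for each $f_\alpha$.

Define $V$ by $\Pr(V=\alpha\mid X)=\pi_\alpha f_\alpha(X)/\bar f(X)$. The conditional law of $X$ has density $f_\alpha/\bar f$ with respect to the original law. Hence $\mathbb E[f/f_\alpha\mid V=\alpha]=\mathbb E[f/\bar f]\le1$, which is regularity. Finally, $I(X;V)=\mathbb E\ln(f_V/\bar f)$ and $\mathbb E\ln\bar f\ge\mathbb E\ln f_{b^0,v^0}$. □

After fading, a regular array has almost the entropy of Gaussian noise, however large its levels are.

**Lemma 2.** *Let $X$ be regular with parameters $(b,v)$, and let $N_m=G_m^{\mathsf T}X_m+Z_m$, where the entries of $G$ and $Z$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of $X$. Then*
$$h(N\mid G)\ge\sum_m\ln(\pi ev_m)-3\epsilon n.$$

*Proof.* Put $\xi_m=(X_m-b_m)/\sqrt{v_m}$, $\sigma_m=1/v_m$, and $a_m=\sigma_m+\|\xi_m\|^2$. After centering and scaling, we may take $N_m=G_m^{\mathsf T}\xi_m+\sqrt{\sigma_m}Z_m$, and we must prove $h(N\mid G)\ge n\ln(\pi e)-3\epsilon n$. Regularity states that, for all $w_m>0$ and $\beta_m\in\mathbb C^K$,
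$$\mathbb E\exp\Big(\kappa\sum_m\big[\ln w_m+a_m-w_m(\sigma_m+\|\xi_m-\beta_m\|^2)\big]\Big)\le1. \tag{5}$$

*Step 1: exponential moments.* Let $\xi'$ be an independent copy of $\xi$, with corresponding $a'_m$. Define
$$o_m=\langle\xi_m,\xi'_m\rangle,\qquad r_m=2\sigma_m+\|\xi_m-\xi'_m\|^2=a_m+a'_m-2\,\mathrm{Re}\,o_m.$$
Let $\nu_m=\lfloor\ln(1/r_m)\rfloor$ if $r_m\le e^{-2}$, and $\nu_m=0$ otherwise. With $\lambda=\sqrt\kappa$, we claim that each of
$$S_1=\sum_m|a_m-1|,\quad S_2=\sum_m|a'_m-1|,\quad S_3=2\sum_m|\mathrm{Re}\,o_m|,\quad S_4=\sum_m\nu_m$$
satisfies
$$\mathbb Ee^{\lambda S_\alpha}\le e^{2n}. \tag{6}$$

Taking $\beta_m=0$ and $w_m=1-z_m/\kappa$ in (5) gives, for real $|z_m|\le\kappa/2$,
$$\mathbb E\exp\sum_mz_m(a_m-1)\le\exp\sum_mz_m^2/\kappa. \tag{7}$$
Summing over the $2^n$ choices $z_m=\pm\lambda$ proves (6) for $S_1$ and $S_2$.

Next, condition on $\xi'$ and take $w_m=1$ and $\beta_m=\pm\xi'_m/\lambda$ in (5). Summing over the signs and then using (7) with $z_m=1$, we get
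$$\mathbb Ee^{\lambda S_3}\le2^n\,\mathbb E\exp\sum_m\|\xi'_m\|^2\le2^ne^{n(1+1/\kappa)}\le e^{2n}.$$

For $S_4$, fix $\xi'$ and a possible value $\bar\nu$ of $\nu$. Take $(w_m,\beta_m)=(e^{\bar\nu_m},\xi'_m)$ where $\bar\nu_m\ge2$, and $(1,0)$ elsewhere. On the event $\nu=\bar\nu$, the $m$th bracket in (5) is at least $\bar\nu_m-1\ge\bar\nu_m/2$ in the first case, and it is zero in the second. This event therefore has probability at most $\exp(-\kappa\sum_m\bar\nu_m/2)$. Hence $\mathbb Ee^{\lambda S_4}\le(\sum_{l\ge0}e^{-(\kappa/2-\lambda)l})^n\le2^n$.

*Step 2: two copies.* Let $\gamma=\ln(1/\epsilon)$ and $\phi(y)=\exp\sum_m\min(|y_m|^2,\gamma)$. Write $p(\cdot\mid G)$ for the conditional density of $N$. By Jensen's inequality,
$$h(N\mid G)\ge\mathbb E\ln\phi(N)-\ln\mathbb E\int p(y\mid G)^2\phi(y)\,dy. \tag{8}$$
Given $\xi$, the variable $|N_m|^2$ is exponential with mean $a_m$. Its mean after truncation at $\gamma$ is 1-Lipschitz in $a_m$, and it equals $1-\epsilon$ at $a_m=1$. By (6), $\mathbb ES_1\le2n/\lambda$. The first term in (8) is thus at least $n(1-\epsilon-2/\lambda)$.

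For the second term, pass $\xi$ and $\xi'$ through the same $G$ with independent noises. Then $\mathbb E\,p(y\mid G)^2$ is the joint density of the two outputs at $(y,y)$. Given $(\xi,\xi')$, the output pairs are independent over $m$ and complex Gaussian. Their variances are $a_m$ and $a'_m$, and their covariance determinant is $\Delta_m=a_ma'_m-|o_m|^2>0$. The last expectation in (8) therefore equals $\pi^{-n}\,\mathbb E\prod_mk_m$, where
$$k_m=\frac1{\pi\Delta_m}\int_{\mathbb C}\exp\Big(-\frac{r_m}{\Delta_m}|y|^2+\min(|y|^2,\gamma)\Big)dy.$$
We always have $k_m\le e^\gamma/r_m$, and $k_m\le1/(r_m-\Delta_m)$ if $r_m>\Delta_m$.

Let $t_m=|a_m-1|+|a'_m-1|+2|\mathrm{Re}\,o_m|$. If $t_m\le1/2$, then
$$r_m-\Delta_m\ge1-(a_m-1)(a'_m-1)-2\,\mathrm{Re}\,o_m\ge1-t_m,$$
so $\ln k_m\le2t_m$. If $t_m>1/2$, we use $\ln k_m\le\gamma+2+\nu_m$. In both cases, $\ln k_m\le2(\gamma+2)(t_m+\nu_m)$.

By (6) and Hölder's inequality, $\mathbb E\exp(\lambda\sum_\alpha S_\alpha/4)\le e^{2n}$. Since $8(\gamma+2)\le\lambda$, Jensen's inequality gives $\ln\mathbb E\prod_mk_m\le16(\gamma+2)n/\lambda$. The total loss in (8) per element is at most
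$$\epsilon+(16\gamma+34)\epsilon^{3/2}/10\le3\epsilon.\qquad\square$$

The label $V$ of Lemma 1 could make some levels $v_m$ very small. To exclude this, we measure how much information is needed to reduce an estimation error.

Let $X$ be a finitely valued complex vector. Let $R(s)=sX+B(s)$, where $B$ is an independent standard complex Brownian motion, with $\mathbb E|B_\alpha(s)|^2=s$. Fix $s_0>0$ and put $U=R(s_0)$. For a coordinate $\alpha$ and $\ell\ge0$, define
$$J_\alpha(\ell):=\int_{s_0}^{s_0e^\ell}\mathbb E\Big[\big|X_\alpha-\mathbb E[X_\alpha\mid R(s)]\big|^2\ \Big|\ X,U\Big]ds. \tag{9}$$

**Lemma 3.** *(i) Let $V$ be finitely valued, with $(X,U,V)$ independent of the increments of $B$ after $s_0$. Let $\ell_\alpha\ge0$ be bounded functions of $(U,V)$, and let $\tilde X_\alpha(s)$ be functions of $(U,V,R(s))$. Then*
$$\mathbb E\sum_\alpha J_\alpha(\ell_\alpha)\le I(X;V\mid U)+\mathbb E\sum_\alpha\int_{s_0}^{s_0e^{\ell_\alpha}}|X_\alpha-\tilde X_\alpha(s)|^2ds.$$

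*(ii) For fixed $\alpha$, $\ell$, and $y$, we have $\Pr(J_\alpha(\ell)>y)\le e^{(\ell+1-y)/2}$.*

*Proof.* (i) For $s\ge s_0$, let $\hat X(s)=\mathbb E[X\mid R(s)]=\mathbb E[X\mid U,R(s)]$ and $\check X(s)=\mathbb E[X\mid U,V,R(s)]$. Apply Fact 1 to $R(s)-U$, first given $U$ and then given $(U,V)$. Subtracting the two identities gives
$$\int_{s_0}^\infty\mathbb E\|\check X(s)-\hat X(s)\|^2ds=H(X\mid U)-H(X\mid U,V)=I(X;V\mid U).$$
Given $(U,V,R(s))$, the mean of $|X_\alpha-\hat X_\alpha|^2$ is $|\check X_\alpha-\hat X_\alpha|^2$ plus the mean of $|X_\alpha-\check X_\alpha|^2$. The latter is at most the mean of $|X_\alpha-\tilde X_\alpha|^2$. Multiply by the indicator of $s\le s_0e^{\ell_\alpha}$, take expectations, integrate, and sum over $\alpha$. This proves (i), because adding $V$ to the conditioning in (9) changes nothing.

(ii) Let $V$ indicate the event $J_\alpha(\ell)>y$, of probability $p>0$. Apply (i) with $\ell_\alpha=\ell V$, all other lengths zero, and $\tilde X_\alpha(s)=R_\alpha(s)/s$. The variable $|B_\alpha(s_0)|^2/s_0$ is standard exponential, so its integral over an event of probability $p$ is at most $p(1+\ln(1/p))$. Therefore
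$$\mathbb E\big[V|X_\alpha-\tilde X_\alpha(s)|^2\big]\le p\,\frac{s+s_0\ln(1/p)}{s^2}.$$
Also, $I(X;V\mid U)\le H(V)\le p(1+\ln(1/p))$. It follows that $py\le p(\ell+1+2\ln(1/p))$. □

We now assign an effective power to each codebook. Let $n\mu_k(t)$ be the minimum mean square error of $X_k$ given $\sqrt tX_k+Z$, with $\mu_k(\infty)=0$. Define
$$t_k:=\sup\Big\{t:\int_0^t\mu_k\le\epsilon\Big\},\qquad q_k:=\mu_k(t_k)\le c. \tag{10}$$
In words, $q_k$ is the power that remains unknown after $\epsilon$ nats per element have been revealed. It does not depend on the receiver.

**Proposition 2.** *Fix a code and a user $j\in\mathcal N_i$, and let $\boldsymbol q$ be given by (10). There are a number $\tau\ge\Gamma_j^D(\boldsymbol q)$ and an observation $U$ of $(X_k)_{k\ne i}$, possibly with independent noise, such that*
$$\mathbb E\big|N_m-\mathbb E[N_m\mid U,G,\theta]\big|^2=\tau\ \text{ for all }m,\qquad h(N\mid U,G,\theta)\ge n\ln(\pi e\tau)-8\epsilon n.$$

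*Proof.* If $M\le D$, take $U=(X_k)_{k\ne i}$ and $\tau=1$. We may thus assume that $M>D$, so $L\le M$ and $\ln M\ge1$. Write $g_k=g_{k,j}$ and $\varphi_k=\theta_k-\theta_i$. The $\varphi_k$, $k\ne i$, are independent and uniform.

*Step 1: choice of $U$.* Let
$$T(s)=1+\sum_{k\ne i}g_k\mu_k(g_ks)\in[1,e^L].$$
Let $s_0$ minimize $\int_0^sT-\Lambda\ln s$ over $s>0$, and put $\tau=T(s_0)$. Then $s_0\tau=\Lambda$, and
$$\int_{s_0}^{s_0e^\ell}T\ge\Lambda\ell\quad(\ell\ge0),\qquad\int_0^{s_0}T\le\Lambda(1+L). \tag{11}$$
The second bound follows by comparison with $s=\Lambda e^{-L}$, using $s_0\le\Lambda$. It shows that at most $\Lambda(1+L)/\epsilon\le D$ stations have $\int_0^{g_ks_0}\mu_k>\epsilon$. Every other station has $\mu_k(g_ks_0)\ge q_k$. Hence $\tau\ge\Gamma_j^D(\boldsymbol q)$.

Let $R_k(s)=s\sqrt{g_k}X_k+B_k(s)$ with independent Brownian motions, and take $U=(R_k(s_0))_{k\ne i}$. Averaging over the offsets proves the claim on the variance.

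*Step 2: decomposition.* Consider the array $\mathsf X_m=(\sqrt{g_k}X_{k,m+\varphi_k})_{k\ne i}$. Apply Lemma 1 to its law given $(U,\theta)$, and generate $V$ with fresh randomness. (The maximizing mixture can be chosen measurably and, by Carathéodory's theorem, with a bounded number of components.) Let $(b_m,v_m)$ be the resulting random parameters, and put
$$u_m=\max\{0,\ln(\tau/v_m)\}\le L,\qquad\zeta=\frac1n\,\mathbb E\sum_mu_m.$$
With $b^0=\mathbb E[\mathsf X\mid U,\theta]$ and $v^0_m=\tau$, Lemma 1 and (4) give
$$I(\mathsf X;V\mid U,\theta)\le\kappa\,\mathbb E\sum_m\ln(\tau/v_m)\le\kappa\zeta n. \tag{12}$$
By Lemma 2,
$$h(N\mid U,G,\theta)\ge h(N\mid U,V,G,\theta)\ge n\ln(\pi e\tau)-(\zeta+3\epsilon)n.$$
It remains to prove that $\zeta\le5\epsilon$.

*Step 3: concentration at every scale.* Let $J_{k,m}$ be the variable (9) for coordinate $m$ of $\sqrt{g_k}X_k$, and set
$$\mathcal J_m(\ell)=s_0(e^\ell-1)+\sum_{k\ne i}J_{k,m+\varphi_k}(\ell).$$
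The summands are independent, and $\mathbb E\mathcal J_m(\ell)\ge\Lambda\ell$ by (11).

Let $\mathcal L=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap[0,L]$, and fix $\ell\in\mathcal L$. Truncate each random summand at $A=\ell+1+2\ln M$. By Lemma 3(ii), this lowers the total mean by at most $2\le\Lambda\ell\epsilon/8$. Split the constant term into pieces of size at most $A$, and apply Fact 2 with $\gamma=\epsilon/8$ and $\mu=(1-\epsilon/8)\Lambda\ell$. Since $A\le4\max(\ell,\ln M)$, we obtain
$$p_\ell:=\Pr\big(\mathcal J_m(\ell)<(1-\epsilon/4)\Lambda\ell\big)\le\exp\big(-7\epsilon^{-2}\min(\ell,\ln M)\big).$$
For $\ell\le\ln M$ we use $e^{-x}\le2/x^2$. The remaining elements of $\mathcal L$ sum to at most $2M$. Consequently,
$$\sum_{\ell\in\mathcal L}\ell p_\ell\le\frac{4\epsilon^3}{49}+2M^{1-7/\epsilon^2}\le\frac{\epsilon^2}{16}. \tag{13}$$

*Step 4: comparison of the two information bounds.* Let $\ell_m$ be the largest element of $\mathcal L\cup\{0\}$ not exceeding $u_m/2$. Then $u_m\le4\ell_m+2\epsilon$. Apply Lemma 3(i) given $\theta$, with length $\ell_m$ and estimate $b_m$ for the coordinates of $\mathsf X_m$. By (4) and (12),
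$$\mathbb E\sum_m\mathcal J_m(\ell_m)\le\kappa\zeta n+\mathbb E\sum_mv_ms_0(e^{\ell_m}-1).$$
If $\ell_m>0$, then $v_ms_0=\Lambda e^{-u_m}\le\Lambda e^{-2\ell_m}$. The $m$th term on the right is thus at most $\Lambda\ell_me^{-\ell_m}\le(1-\epsilon/2)\Lambda\ell_m$. By (13), the left side is at least
$$(1-\epsilon/4)\Lambda\,\mathbb E\sum_m\ell_m-n\Lambda\epsilon^2/16.$$
Combining these bounds, we get
$$\zeta\le2\epsilon+\frac4n\,\mathbb E\sum_m\ell_m\le3\epsilon+\frac{16\kappa}{\Lambda\epsilon}\,\zeta\le3\epsilon+0.4\,\zeta.$$
Hence $\zeta\le5\epsilon$. □

We can now state the outer bound, which holds for every choice of gains in (1).

**Theorem 1.** *Let $\epsilon\in(0,1/100]$, and let $D$ be as in (3). If the demands are achievable at peak load $c$, then there are $x_j,y_j\ge0$, with $\sum_{j\in\mathcal N_i}x_j\le c$ and $q_i=\sum_{j\in\mathcal N_i}y_j\le c$ for all $i$, such that*
$$d_j\le x_j\,C\Big(\frac{g_{i,j}y_j}{x_j\Gamma^D_j(\boldsymbol q)}\Big)+9\epsilon\qquad\text{for all }i\text{ and }j\in\mathcal N_i.$$

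*Proof.* Fix a code. Let $O_i=\sqrt{t_i}X_i+Z'$ with fresh standard Gaussian noise, or $O_i=X_i$ if $t_i=\infty$. By Fact 1, $I(X_i;O_i)\le\epsilon n$. Let $p_{i,m}$ be the minimum mean square error of $X_{i,m}$ given $O_i$. Put $x_j=|A_j|/n$ and $y_j=\sum_{m\in A_j}p_{i,m}/n$. The $y_j$ of cell $i$ sum to the value $q_i$ in (10).

Fix $j\in\mathcal N_i$, and take $(U,\tau)$ from Proposition 2. Let $\Omega$ consist of $(U,F,G,\theta)$ and the other messages of cell $i$. It is independent of $W_j$, and
$$I(W_j;Y,O_i\mid\Omega)\le\epsilon n+h(Y\mid O_i,\Omega)-h(N\mid U,G,\theta).$$
From $Y_m$ subtract $\mathbb E[N_m\mid U,G,\theta]$ and the signals of the other users of the cell. For $m\in A_j$, also subtract $\sqrt{g_{i,j}}F_m\mathbb E[X_{i,m}\mid O_i]$. Given $F$, the remainder has power $\tau+g_{i,j}|F_m|^2p_{i,m}$ on $A_j$ and $\tau$ elsewhere. The Gaussian bound on entropy, Proposition 2, and concavity of $C$ yield
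$$\frac1nI(W_j;Y,O_i\mid\Omega)\le9\epsilon+x_j\,C\Big(\frac{g_{i,j}y_j}{x_j\Gamma_j^D(\boldsymbol q)}\Big).$$
Apply Fano's inequality, and pass to a subsequence of codes along which all $x_j$ and $y_j$ converge. The right side is continuous, also at $x_j=0$, because $C(z)\le\ln(1+z)$. □

The effective powers in Theorem 1 may be very uneven, so deleting $D$ interferers could help many users. The equal-load optimum lets us find one cell that it barely helps. Define
$$\delta:=\max_i\max_{j\in\mathcal N_i}\max_{k\ne i}\frac{g_{k,j}q_k^\star}{\Gamma_j(\boldsymbol q^\star)},\qquad d_{\min}:=\min_jd_j,\qquad\psi(w):=w-1+e^{-w}.$$

**Theorem 2.** *Assume that $c^\star\le1$. Let $0<\epsilon\le\min\{1/100,\,d_{\min}/22\}$, and suppose that $D\delta\le\epsilon$, with $D$ as in (3). Then*
$$0\le\ln\frac{c^\star}{c_{\rm S}}\le\frac{11\epsilon}{\psi(d_{\min}/2)}.$$
*In particular, along any sequence of networks with $c^\star\le1$, $d_{\min}$ bounded away from zero, and $\delta L\ln M\to0$,*
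$$c_{\rm S}/c^\star=1-O\big((\delta L\ln M)^{1/6}\big).$$

*Proof.* The lower bound is Proposition 1(ii). Suppose that the demands are achievable at $c<c^\star$, and take $(x_j,y_j)$ from Theorem 1. These numbers are positive because $d_j>9\epsilon$.

Let $i$ minimize $q_i/q_i^\star$, and call the minimum $\eta$. Some station has $q_k^\star=c^\star>q_k$, so $0<\eta<1$. Since $\boldsymbol q\ge\eta\boldsymbol q^\star$, each $j\in\mathcal N_i$ satisfies
$$\Gamma_j^D(\boldsymbol q)\ge\eta\,\Gamma_j^D(\boldsymbol q^\star)\ge\eta(1-\epsilon)\Gamma_j(\boldsymbol q^\star).$$
Define
$$\omega_j(x):=x\,C\Big(\frac{g_{i,j}\,y_j/\eta}{x\,\Gamma_j(\boldsymbol q^\star)}\Big).$$
As $C(z/(1-\epsilon))\le C(z)+2\epsilon$, Theorem 1 gives $\omega_j(x_j)\ge d_j-11\epsilon\ge d_{\min}/2$.

The function $\psi$ is convex and increasing on $[0,\infty)$, with $\psi(0)=0$. If $z$ denotes the argument of $C$ in $\omega_j(x)$, then for $x\le1$,
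$$\omega_j'(x)=\mathbb E\,\psi\big(\ln(1+|F_m|^2z)\big)\ge\psi\big(\omega_j(x)/x\big)\ge\psi(\omega_j(x))/x.$$
Integration gives
$$\omega_j(x_jc^\star/c)\ge d_j-11\epsilon+\psi(d_{\min}/2)\ln(c^\star/c).$$
In cell $i$, the fractions $x_jc^\star/c$ sum to at most $c^\star$, and the values $y_j/\eta$ sum to $q_i^\star$. If $\psi(d_{\min}/2)\ln(c^\star/c)>11\epsilon$, this allocation strictly exceeds every demand of the cell. Then $P_{c^\star,i}(\boldsymbol q^\star)<q_i^\star$, which contradicts Proposition 1(i). This proves the upper bound.

For the last claim, take $\epsilon=(2\cdot10^4\,\delta L\ln M)^{1/6}$. □

## 4. A NETWORK AT THE THRESHOLD

We now show that both logarithms in the condition $\delta L\ln M\to0$ are needed.

**Proposition 3.** *There are networks with one user per cell, $F_m=1$, and $d_j=1$ such that $\delta L\ln M\to4$, $c^\star=1$, and $c_{\rm S}\to0$.*

*Proof.* For large $\ell$, take two groups of $K=\lfloor(\ell/2)\ln\ell\rfloor$ cells each. Cross gains are $g=e^{2\ell}$ between the groups and zero within a group. Serving gains are $g_0=(e-1)(1+Kg)$.

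The choice $x_j=y_j=1$ satisfies (2) with equality. Suppose that some $c<1$ were feasible. The user of the station with the smallest $q_i$ would then have rate at most $c\ln(1+(e-1)/c)<1$, which is impossible. Hence $c^\star=1$ and $\boldsymbol q^\star=\mathbf 1$. Moreover, $\delta\sim1/K$, $L\sim2\ell$, and $\ln M\sim\ln\ell$, so $\delta L\ln M\to4$.

Now use the random codes from the proof of Proposition 1. Stations of the first group occupy a fraction $1/\ell$ of the grid with power one. Stations of the second group occupy a fraction $2/\sqrt\ell$ with power $e^{-\ell}$.

A user of the first group has a signal-to-interference-plus-noise ratio of at least $g_0/(1+Ke^\ell)\ge e^\ell$. Its rate therefore exceeds one.

A user of the second group knows the offsets and the sets $A_j$, so it can keep only those of its elements on which the whole first group is silent. These make up a fraction
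$$\frac2{\sqrt\ell}\Big(1-\frac1\ell\Big)^K=\frac{2+o(1)}\ell$$
of the grid, and their signal-to-noise ratio is at least $e^\ell$. This rate also exceeds one for large $\ell$. Hence $c_{\rm S}\le2/\sqrt\ell$. □

It follows from the proof of Theorem 2 that, for fixed $\epsilon$, the number $D$ in Theorem 1 cannot be replaced by $o(L\ln M)$.

The same gains show that the offsets cannot be dispensed with. Keep $g$ fixed and let $K\to\infty$, so that $c^\star=1$ and $\delta L\ln M\to0$. With a common frame reference, the two groups could use disjoint elements and meet their demands at the vanishing load $1/\ln(1+g_0)$.

## 5. SUMMARY AND CONCLUSIONS

We studied asynchronous networks with fast Rayleigh fading on the interfering links and orthogonal access inside each cell. For feasible demands bounded away from zero, the equal-load power allocation is asymptotically optimal among all codes once the effective number $1/\delta$ of interferers greatly exceeds $L\ln M$. In this regime, joint decoding, rate splitting, structured codebooks, and bursty transmission reduce the peak load only by a vanishing fraction. When $1/\delta$ is of order $L\ln M$, the reduction can be unbounded. The constants are large, so the result identifies a scaling regime and gives no useful numerical guarantee for a network of the size simulated in [1].
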